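# Safe Improvement over the Reference Policy in Private RLHF via Certified Reward Shrinkage

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private preference fine-tuning can return a policy that is worse than the reference policy it started from. We ask how much data is needed to improve on the reference while keeping the probability of this failure below a prescribed level. For well-conditioned $d$-dimensional linear rewards of signal strength $s$, the answer under tuple-level $(\varepsilon,\delta)$-privacy is $\widetilde\Theta\big(\sqrt d/s^2+\sqrt d/(s\varepsilon)\big)$ records. This is a factor $\sqrt d$ below the cost of obtaining a constant fraction of the available gain. We also determine the best achievable gain above this threshold, up to logarithmic factors. Our method releases one noisy gradient and one scalar, which depends on the length of the injected noise. Two standard designs provably fall short. For fixed $s$ and $\varepsilon$, any post-processing of a Poisson-sampled DP-SGD trajectory needs $\Omega(d^{3/4})$ records, and private training followed by a hold-out test needs $\Omega(d^{2/3})$.

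## 1 Introduction

A language model that reaches preference fine-tuning is already useful. Reinforcement learning from human feedback (RLHF) adjusts this reference policy with a reward fitted to pairwise comparisons, and the least one expects is that the adjustment does no harm. When the comparisons contain user prompts, the noise required for differential privacy (DP) puts that expectation at risk.

Cho and Sun (2026) propose to learn the reward with noisy stochastic gradient descent (DP-SGD) and to obtain the policy by post-processing. One of their motivations is to avoid policies that underperform the reference, and they call the frequency of this event the *fail rate*. In their simulations at $\varepsilon=1$, the fail rate of their method is between 80% and 97% with 100 records, and below 7% with 1,000 (their Appendix C.1). Their theory bounds the gap to the optimal policy. Such a bound excludes failure only when it is smaller than the entire improvement available.

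This leaves a basic question. **How much private data does it take to beat the reference with a guaranteed fail rate, and is post-processing of DP-SGD enough to get there?**

We show that safe improvement is possible long before the reward can be learned, but that post-processing of DP-SGD does not reach the threshold. For fixed signal strength and privacy level, the results are as follows.

| Goal and method | Records needed |
|---|---|
| Safe improvement, best algorithm | $\widetilde\Theta(d^{1/2})$ |
| Safe improvement, private training and a hold-out test | $\Omega(d^{2/3})$ |
| Safe improvement, post-processing of DP-SGD | $\Omega(d^{3/4})$ |
| Constant fraction of the available gain, best algorithm | $\widetilde\Theta(d)$ |

### 1.1 Our Contributions

- **Methodology.** We supplement a private reward direction with a private certificate of signal strength. The certificate decides whether to leave the reference and by how much. The method runs in nearly linear time and does not need to know the prompt distribution.
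- **Theory.** We prove upper and lower bounds, matching up to logarithms, on the threshold for safe improvement and on the gain above it. The lower bound includes an explicit fail-rate inequality for every DP algorithm.
- **Comparison with existing pipelines.** We prove polynomial separations from DP-SGD post-processing and from hold-out certification. The second holds even if the hold-out data are used without privacy.

### 1.2 Related Work

**Private alignment.** Zhao et al. (2024) give sharp non-private rates for KL-regularized RLHF. Private work covers reward estimation (Chowdhury et al., 2024), the privacy of sampled responses (Zhang et al., 2025), and inference-time selection (Jain et al., 2026). The last row of the table is consistent with known rates for private generalized linear models (Cai et al., 2023). To our knowledge, the sample complexity of improving on the reference under DP has not been studied.

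**Safe policy improvement.** The usual approach tests a candidate policy on held-out data (Thomas et al., 2015; Sawarni et al., 2025). Kong et al. (2020) show that the optimal value of a linear contextual bandit can be estimated with sample size sublinear in the dimension. These works impose no privacy constraint.

**Private testing and shrinkage.** Our closest technical predecessor is the linear-time mean tester of Canonne et al. (2020) for Gaussian and product distributions. Its sample complexity has the same order as our threshold, and we borrow its idea of screening records against a privatized mean. For testing, that order is not optimal. Narayanan (2022) obtains the optimal rate $\widetilde\Theta\big(\sqrt d/s^2+d^{1/3}/(s^{4/3}\varepsilon^{2/3})+1/(s\varepsilon)\big)$, including for tolerant testing, and Hung (2026) studies detection in regression. Our privacy lower bound therefore needs an argument beyond detection. Balle and Wang (2018) apply James–Stein shrinkage to the Gaussian mechanism. That is a form of post-processing, so Theorem 8 applies to it.

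### 1.3 Paper organization and notation

Section 2 defines safe improvement and Section 3 gives the method. Section 4 contains the upper and lower bounds, Section 5 the two separations, and Section 6 the limitations. All proofs except that of privacy are in the Supplementary Materials.

Vector norms are Euclidean, and $[y]_u$ denotes $y$ clipped to $[-u,u]$. Positive constants $c,C$ may change between lines and depend only on the fixed parameters $L,B,\kappa,\eta$ below. Tildes hide logarithmic factors. Throughout,
$$n\ge2,\qquad 0<\varepsilon\le1,\qquad 0<\alpha\le 1/20,\qquad 0<\delta\le\alpha/n .$$

## 2 Preliminaries

### 2.1 Reinforcement Learning from Human Feedback

Let $d_0$ be the prompt distribution, $\pi_0$ the reference policy and $r^*$ the true reward. For fixed $\eta>0$, the value and the *gain* of a policy are
$$V_\eta(\pi)=\mathbb E_{x\sim d_0}\Big[\mathbb E_{a\sim\pi(\cdot|x)}r^*(x,a)-\tfrac1\eta\mathrm{KL}\big(\pi(\cdot|x)\,\|\,\pi_0(\cdot|x)\big)\Big],\qquad G(\pi)=V_\eta(\pi)-V_\eta(\pi_0).$$

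The data are $n$ records $(x_i,a_i^w,a_i^l)$, in which $a_i^w$ was preferred to $a_i^l$. A public feature map satisfies $\|\phi(x,a)\|\le L\sqrt d$, with $L\ge1$. Put
$$Z_i=\phi(x_i,a_i^w)-\phi(x_i,a_i^l)\in\mathbb R^d,\qquad \bar Z=\frac1n\sum_iZ_i,\qquad m=\mathbb EZ_1 .$$

For $x\sim d_0$ and independent $a,a'\sim\pi_0(\cdot|x)$, write
$$z=\phi(x,a)-\phi(x,a'),\qquad t=r^*(x,a)-r^*(x,a').$$
The *signal strength* is $s=(\mathbb Et^2)^{1/2}$. For bounded rewards, the optimal policy has gain of order $s^2$.

An *instance* is a choice of $(\phi,\pi_0,d_0,r^*)$ satisfying the assumptions of Section 4. Algorithms know $\phi$ and $\pi_0$, but not $d_0$, $r^*$ or $s$.

**Definition 1 (Safe improvement).** An algorithm with output $\hat\pi$ is *$\alpha$-safe* if $\mathbb P(G(\hat\pi)<0)\le\alpha$ on every instance. It *attains gain $g\ge0$ at strength $s$* if $\mathbb P(G(\hat\pi)>g)\ge1/2$ on every instance of strength $s$. When $g=0$, we say that it *improves at strength $s$*.

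### 2.2 Differential Privacy

**Definition 2.** An algorithm $M$ is $(\varepsilon,\delta)$-DP if $\mathbb P(M(\mathcal D)\in E)\le e^\varepsilon\mathbb P(M(\mathcal D')\in E)+\delta$ for every event $E$ and all datasets that differ by replacing one whole record.

It suffices that, for every such pair, the log-likelihood ratio of the two output laws is at most $\varepsilon$ with probability $1-\delta$ under the first.

## 3 Proposed Method

### 3.1 Motivation: Challenges in Certifying a Private Reward

The gradient at zero of the average Bradley–Terry log-likelihood is $\bar Z/2$. The Gaussian mechanism releases $Y=\bar Z+\sigma\xi$, where $\xi\sim N(0,I_d)$ and $\sigma$ is roughly $\sqrt d/(n\varepsilon)$.

This vector is positively correlated with $m$ once $\|m\|\gg n^{-1/2}+\sigma$, although it may still be mostly noise. The difficulty is to know whether that condition holds. The term $\sigma^2\|\xi\|^2$ in $\|Y\|^2$ fluctuates by $\sigma^2\sqrt d$, which hides a signal of size $\sigma^2$.

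The curator, however, knows $\|\xi\|$. For fixed $Y$, replacing a record changes $\|Y-\bar Z\|^2$ by exactly $2\sigma^2$ times the privacy loss of the Gaussian mechanism. That loss is small with high probability, so the length of the noise can be used at little additional privacy cost.

### 3.2 Proposed Framework: Certified Reward Shrinkage

Put $\Lambda=2L\sqrt d$, so that $\|Z_i\|\le\Lambda$. For $u>0$, define
$$F_u=\|Y-\bar Z\|^2-\|Y\|^2+\frac2n\sum_i\big[\langle Y,Z_i\rangle\big]_{2\Lambda u}-\frac1{n^2}\sum_i\|Z_i\|^2 .$$
If no term is clipped, the noise cancels exactly and $F_u$ equals
$$U=\frac1{n^2}\sum_{i\ne j}\langle Z_i,Z_j\rangle ,$$
which estimates $\|m\|^2$.

We deploy a soft best-of-two rule. Given $v\in\mathbb R^d$, the policy $\pi_v$ draws $a,a'$ from the reference. It returns $a$ with probability $\frac12(1+[\langle v,z\rangle]_1)$ and returns $a'$ otherwise. The choice $v=0$ gives the reference policy.

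Set
$$\Delta=\frac{2\Lambda}n,\quad \zeta=\sqrt{2\log(2/\delta)},\quad \sigma=\frac{4\zeta\Delta}\varepsilon,\quad \ell=\log\frac n{\alpha\delta},\quad u_0=C_1\Big(d^{1/4}\sqrt{\frac\ell n}+\frac{\sqrt d\,\ell}{n\varepsilon}\Big).$$
Here $C_1\ge32L$ is a sufficiently large constant, so that $u_0\ge\zeta\sigma\ge\Delta$. Let $\mathcal U=\{u_0,2u_0,4u_0,\dots\}$, ending at the first element that is at least 1. The constants $c_0$ and $A$ are defined in Lemma 4.

> **Algorithm 1: Certified reward shrinkage**
>
> 1. **Private reward direction.** Release $Y=\bar Z+\sigma\xi$.
> 2. **Private certificate.** Compute $T=\max_{u\in\mathcal U}\min\{u,F_u/u\}$ and release $W=T+\mathrm{Laplace}(16\Delta/\varepsilon)$.
> 3. **Policy derivation.** If $W\le8u_0/c_0$, output $\pi_0$. Otherwise output $\pi_v$ with $v=\dfrac{c_0W^2}{32A}\,\dfrac{Y}{\|Y\|^2}$.

Given the features, the running time is $O(nd+n\log n)$.

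**Proposition 3 (Privacy).** The pair $(Y,W)$, and hence Algorithm 1, is $(\varepsilon,\delta)$-DP.

*Proof.* Mark quantities for an adjacent dataset by primes, and evaluate both at the $Y$ generated from the first dataset. With probability at least $1-\delta$, we have $|\langle\xi,\bar Z-\bar Z'\rangle|\le\zeta\Delta$. On this event, $J=\|Y-\bar Z'\|^2-\|Y-\bar Z\|^2$ satisfies
$$|J|\le2\sigma\zeta\Delta+\Delta^2\le3\sigma\zeta\Delta .$$
For every $u\ge u_0$ it follows that
$$|F_u-F_u'|\le|J|+4\Delta u+\Delta^2/4\le8\Delta u .$$
Hence $|T-T'|\le8\Delta$. The log-ratio of the joint densities of $(Y,W)$ is then at most
$$\frac{|J|}{2\sigma^2}+\frac{\varepsilon|T-T'|}{16\Delta}\le\frac{3\varepsilon}8+\frac\varepsilon2<\varepsilon.\qquad\square$$

## 4 Theoretical Analysis

**Assumption 1 (Preference data).** Records are i.i.d. Each is formed from $x\sim d_0$ and independent $a,a'\sim\pi_0(\cdot|x)$, with $a$ preferred with probability $1/(1+e^{-t})$.

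**Assumption 2 (Linear reward).** We have $r^*=\langle\theta^*,\phi\rangle$ and $|t|\le B$.

**Assumption 3 (Conditioning).** The matrix $\Sigma=\mathbb Ezz^\top$ satisfies $\kappa^{-1}I\preceq\Sigma\preceq I$. Moreover, with $\kappa_B=(B/2)/\tanh(B/2)$,
$$\gamma:=\frac{4\sqrt{\kappa\kappa_B}-(\kappa-1)(\kappa_B-1)}{(\kappa+1)(\kappa_B+1)}>0 .$$

The first two assumptions follow Cho and Sun (2026), and their coverage assumption is not needed. They treat both the feature norm and the smallest eigenvalue of $\Sigma$ as constants. Since that eigenvalue is at most $\operatorname{tr}\Sigma/d$, the two cannot both be free of the dimension. Our scaling makes this dependence explicit, so our powers of $d$ are not directly comparable with theirs.

Assumption 3 is stronger than their non-degeneracy condition. The requirement $\gamma>0$ is the classical condition for a symmetrized matrix product to be positive (Strang, 1962). It holds for every $B$ when the features are whitened, and for every $\kappa\le200$ when $B=2$.

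### 4.1 Upper Bound for Safe Improvement

**Lemma 4 (Gain of a small step).** Let $b=\mathbb E[zt]$, $A=B/8+1/\eta$ and $c_0=\gamma/(2\kappa\kappa_B)\le1/2$. For every $v$,
$$G(\pi_v)\ge\tfrac12\langle v,b\rangle-A\|v\|^2. \tag{1}$$
Moreover,
$$\|m\|\le s,\qquad\|b\|\le s,\qquad\langle m,b\rangle\ge c_0s^2. \tag{2}$$

**Theorem 5 (Upper bound).** Under Assumptions 1–3, Algorithm 1 is $\alpha$-safe. If
$$s^2\ge C\Big(\frac{\sqrt d\,\ell}n+\frac{d\,\ell^2}{n^2\varepsilon^2}\Big), \tag{3}$$
then with probability at least $1-\alpha$,
$$G(\hat\pi)\ge\frac{c\,s^4}{s^2+d/n+d^2\log(2/\delta)/(n^2\varepsilon^2)} .$$

Safety holds at every sample size. When the data are insufficient, the algorithm keeps the reference.

**Remark 6 (No preference model).** Suppose preferences are arbitrary, and take $r^*(x,a)$ to be the probability that $a$ beats a reference response. Then $|t|\le1$ and
$$b=2\,\mathbb E\big[\phi(x,a)\big(r^*(x,a)-\tfrac12\big)\big]=m/2 .$$
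Thus (2) holds with $\|m\|$ in place of $s$, and the proof of (1) is unchanged. For $B\ge1$, Theorem 5 therefore also holds for the KL-regularized win rate, with $\|m\|$ as the strength. This version needs neither the Bradley–Terry model, nor linearity, nor a lower bound on $\Sigma$.

### 4.2 Minimax Lower Bound

Write
$$\Gamma=\frac{s^4}{s^2+d/n+d^2/(n^2\varepsilon^2)} .$$

**Theorem 7 (Lower bound).** Let $0<s\le B/2$, and suppose an $(\varepsilon,\delta)$-DP algorithm attains gain $g\ge0$ at strength $s$.

(a) If it is $\alpha$-safe and $\log(1/\alpha)\le d$, then
$$s^2\ge c\Big(\frac{\sqrt{d\log(1/\alpha)}}n+\frac{d\log(1/\alpha)}{n^2\varepsilon^2}\Big). \tag{4}$$

(b) If $s$ satisfies (4), then $g\le C\Gamma$, whether or not the algorithm is safe.

**Proof sketch.** We use $d$ prompts, each with a randomly chosen better response. Privacy keeps the posterior of these choices close to independent fair coins. Any departure from the reference is harmful for at least half of all choices, and such a posterior cannot avoid that half. For $n\varepsilon s\le d$, averaging over the choices gives
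$$\mathbb P\big(G(\hat\pi)<0\big)\ \ge\ \frac14\exp\Big(-\frac{n^2\varepsilon^2s^2}{4d}\Big)\,\mathbb P(\hat\pi\ne\pi_0)-n\delta. \tag{5}$$
This yields the second term of (4), even if $s$ is known. The first term is the non-private detection barrier. For (b), convex concentration shows that the truth is close to an instance on which the output is harmful. $\square$

### 4.3 Rate-optimality

Up to logarithmic factors, Theorems 5 and 7 identify three regimes, separated by
$$n_{\rm safe}=\frac{\sqrt d}{s^2}+\frac{\sqrt d}{s\varepsilon}\qquad\text{and}\qquad n_{\rm learn}=\sqrt d\;n_{\rm safe}.$$

- **No safe improvement ($n\ll n_{\rm safe}$).** No safe DP algorithm improves at strength $s$.
- **Partial improvement ($n_{\rm safe}\ll n\ll n_{\rm learn}$).** The attainable fraction of the available gain is $\min\{ns^2/d,\ (n\varepsilon s/d)^2\}$. Algorithm 1 attains it, and giving up safety does not improve its order.
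- **Learning ($n\gg n_{\rm learn}$).** A constant fraction of the available gain is attained safely.

## 5 Comparison to Private Alignment Baselines

### 5.1 Post-processing of DP-SGD

Measured in units of the clipping norm, Poisson-sampled DP-SGD produces the trajectory
$$O_k=\sum_iI_{ki}\,g_k(Z_i)+\varsigma\xi_k,\qquad k=1,\dots,K .$$
The $I_{ki}$ are independent Bernoulli$(q)$ variables and the $\xi_k$ are independent standard Gaussian vectors. The clipped gradient $g_k(Z)$ is a scalar multiple of $Z$ with norm at most one. The function $g_k$ may depend arbitrarily on $O_1,\dots,O_{k-1}$.

This description covers linear reward learning and log-linear direct preference optimization, with any optimizer and any clipping schedule. Put $\mu=q\sqrt K/\varsigma$. The calibration of Abadi et al. (2016) makes $\mu$ of order $\varepsilon/\sqrt{\log(1/\delta)}$.

**Theorem 8 (Post-processing barrier).** Let $0<s\le B/2$, $\varsigma\ge1/2$ and $\mu\le1$. Let $\hat\pi$ be any randomized function of $(O_1,\dots,O_K)$. If $\hat\pi$ is $\alpha$-safe and improves at strength $s$, then
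$$n\ge c\,\frac{d^{3/4}}{s\mu}.$$
If instead $n$ is below this bound, the trajectory is $(\varepsilon,\delta)$-DP, and (4) holds, then any such function attaining gain $g$ at strength $s$ has $G(\hat\pi)\le-cg^2/\Gamma$ with probability at least $1/4$ on an instance with $\theta^*=0$.

The second statement shows that the failures are not negligible in size. Gaining the optimal order $\Gamma$ at strength $s$ entails losing the same order when there is no signal.

Step 1 of Algorithm 1 is the case $K=q=1$. Its advantage over DP-SGD therefore comes entirely from the scalar $W$.

### 5.2 Hold-out Certification

A *hold-out pipeline* trains a candidate on $n$ records with any $(\varepsilon,\delta)$-DP algorithm. It then tests the candidate on $n$ fresh records, with or without privacy, and returns $\pi_0$ unless the test accepts. The test must be valid for each fixed candidate $\pi$: on any instance with $G(\pi)<0$, it accepts with probability at most $\alpha$.

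**Theorem 9 (Hold-out barrier).** If a hold-out pipeline improves at strength $s\in(0,B/2]$, then
$$n\ge c\min\Big\{\frac d{s^2},\ \frac{d^{2/3}}{s^{4/3}\varepsilon^{2/3}}\Big\}.$$

For fixed $s$ and $\varepsilon$, there is thus a range $d^{1/2}\ll n\ll d^{2/3}$ in which a private policy can be guaranteed to beat the reference, although $n$ fresh comparisons cannot verify that it does.

## 6 Discussion and Conclusion

Keeping privacy at the reward stage is compatible with optimal safe improvement, provided that this stage releases more than noisy gradients. One additional number suffices.

The results have several limits. The bounds match only up to logarithms, the constants are not tuned, and we report no experiments. Theorem 8 covers Poisson sampling and full batches, but not sampling with replacement. We do not claim that Theorems 8 and 9 are tight. Finally, when $\gamma\le0$ our guarantee applies only to the win rate, and the threshold for the Bradley–Terry reward remains open in that case.

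# Supplementary Materials

## A Proofs

### A.1 Proof of Lemma 4

**Step 1. The gain.** The policy satisfies $\pi_v(a|x)=\pi_0(a|x)(1+f(x,a))$, where $f(x,a)=\mathbb E_{a'}[\langle v,z\rangle]_1$. By antisymmetry in $(a,a')$, its expected reward exceeds that of $\pi_0$ by $\frac12\mathbb E\big[[\langle v,z\rangle]_1\,t\big]$.

Since $|[y]_1-y|\le y^2/4$, $|t|\le B$ and $\Sigma\preceq I$, this excess is at least $\frac12\langle v,b\rangle-\frac B8\|v\|^2$. The average KL divergence is at most the average $\chi^2$ divergence, which is $\mathbb Ef^2\le\|v\|^2$. This proves (1).

**Step 2. The direction.** We have $m=\mathbb E[z\tanh(t/2)]=\bar\Sigma\theta^*$, where
$$\bar\Sigma=\mathbb E\Big[\frac{\tanh(t/2)}t\,zz^\top\Big],\qquad \frac{\Sigma}{2\kappa_B}\preceq\bar\Sigma\preceq\frac\Sigma2 .$$
Put $y=\Sigma^{1/2}\theta^*$ and $H=\Sigma^{-1/2}\bar\Sigma\Sigma^{-1/2}$. Then $\|y\|=s$, $m=\Sigma^{1/2}Hy$ and $b=\Sigma^{1/2}y$, which gives both norm bounds.

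The matrices $H$ and $\Sigma$ have condition numbers at most $\kappa_B$ and $\kappa$. By Lemma 12 and the triangle inequality for angles, the angle between $Hy$ and $\Sigma y$ has cosine at least $\gamma$. Therefore
$$\langle m,b\rangle=\langle Hy,\Sigma y\rangle\ge\gamma\cdot\frac s{2\kappa_B}\cdot\frac s\kappa=c_0s^2.\qquad\square$$

### A.2 Proof of Theorem 5

Write $\rho=\|m\|$. Then $\rho\le1$ because $mm^\top\preceq\Sigma$, and $c_0s\le\rho\le s$ by (2).

**Step 1. A good event.** For $C_1$ large enough, the following hold together with probability at least $1-\alpha$:

1. $|\langle Y-m,b\rangle|\le u_0\|b\|$;
2. $|\langle Y,Z_i\rangle|\le\Lambda(\rho+u_0)$ for all $i$;
3. $|U-\rho^2|\le\rho^2/4+u_0^2$;
4. $|W-T|\le u_0$ and $\sigma^2\|\xi\|^2\le2\sigma^2d+u_0^2$.

We use $n+5$ tail bounds, each at failure probability $\alpha/(6n)$. The constants in them do not depend on $C_1$.

For a fixed unit vector $e$, the variables $\langle Z_i,e\rangle$ are bounded by $\Lambda$ and have second moment at most one. Bernstein's inequality and the Gaussian tail bound give
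$$|\langle\bar Z-m,e\rangle|+\sigma|\langle\xi,e\rangle|\le C\big(\sqrt{\ell/n}+\Lambda\ell/n+\sigma\sqrt\ell\big)\le u_0/4. \tag{6}$$
Taking $e$ along $b$ proves item 1.

For item 2, condition on $Z_i$, take $e$ along $Z_i$, and apply the same bound to the other $n-1$ summands. The omitted summand contributes at most $2\Lambda/n\le u_0/2$.

For item 3, expand
$$U=\frac{n-1}n\big(\rho^2+2\langle m,\bar Z-m\rangle\big)+\frac1{n^2}\sum_{i\ne j}\langle Z_i-m,Z_j-m\rangle .$$
By (6) along $m$, the linear term is at most $\rho u_0/2\le(\rho^2+u_0^2)/4$ in absolute value. Also $\rho^2/n\le u_0^2/4$.

The kernel $h$ in the last sum has $\|h\|_2\le\sqrt d$, $\sup_x\|h(x,\cdot)\|_2\le2\Lambda$ and $\|h\|_\infty\le4\Lambda^2$. By Lemma 13, that term is at most
$$C\Big(\frac{\sqrt d\,\ell}n+\frac{\sqrt d\,\ell^{3/2}}{n^{3/2}}+\frac{d\ell^2}{n^2}\Big)\le\frac{u_0^2}2 ,$$
where the middle summand is bounded by $\ell/n+d\ell^2/n^2$. Item 4 follows from the Laplace and $\chi^2$ tail bounds.

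We work on this event from now on.

**Step 2. Accuracy of the certificate.** If $u\in\mathcal U$ and $u\ge\rho$, item 2 shows that nothing is clipped. Then $F_u/u=U/u\le\frac54\rho+u_0$. If $u<\rho$, then $\min\{u,F_u/u\}<\rho$. Hence
$$W\le\tfrac54\rho+2u_0. \tag{7}$$
If $\rho\ge2u_0$, then $U\ge\rho^2/2$ and $\mathcal U$ contains a point of $[\rho,2\rho]$. In that case
$$W\ge\rho/4-u_0. \tag{8}$$

**Step 3. Safety.** If the output is $\pi_0$, its gain is zero. Otherwise $W>8u_0/c_0\ge16u_0$. Then (7) gives $W\le2\rho\le2s$, and consequently $u_0<c_0s/4$.

Item 1 and (2) now yield $\langle Y,b\rangle\ge c_0s^2-u_0s\ge c_0s^2/2$. By (1),
$$G(\pi_v)\ge\frac{c_0W^2}{32A\|Y\|^2}\Big(\frac{c_0s^2}4-\frac{c_0W^2}{32}\Big)\ge\frac{c_0^2\,W^2s^2}{256A\|Y\|^2}>0. \tag{9}$$

**Step 4. Size of the gain.** Condition (3), with $C$ large enough, implies $s>64u_0/c_0^2$. Then (8) gives $W\ge c_0s/8>8u_0/c_0$, so (9) applies. Since $\|\bar Z\|^2\le U+\Lambda^2/n$, items 3 and 4 give
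$$\|Y\|^2\le2\|\bar Z\|^2+2\sigma^2\|\xi\|^2\le C(s^2+d/n+\sigma^2d).$$
Substituting these bounds into (9) completes the proof. $\square$

### A.3 Hard instances

Take $d$ equally likely prompts, responses $a\in\{\pm1\}$, a uniform reference, and $\phi(j,a)=a\sqrt{d/2}\,e_j$. Then $\Sigma=I$.

For $w\in[-1,1]^d$, let instance $w$ have reward differences $r^*(j,1)-r^*(j,-1)=\sqrt2\,sw_j$. All these instances are admissible because $s\le B/2$. Every vertex $\omega\in\{\pm1\}^d$ has strength $s$.

With probability $1/2$ the two responses in a record coincide. Then $Z=0$, and the law of the record does not depend on $w$. Write $(j,a)$ for the record in which $a$ beats $-a$ on prompt $j$. Under a vertex $\omega$,
$$\mathbb P\big((j,a)\big)=\frac{1+a\tau\omega_j}{4d},\qquad\tau=\tanh(s/\sqrt2)\le\min\{s,1\}.$$

Represent a policy by $p_j=\pi(1|j)-\frac12$. By Pinsker's inequality, its gain on instance $w$ satisfies
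$$G(\pi)\le\frac1d\Big(\sqrt2\,s\langle p,w\rangle-\frac2\eta\|p\|^2\Big). \tag{10}$$
A policy with $p\ne0$ therefore has negative gain throughout the convex set
$$\mathcal K_p=\{w\in[-1,1]^d:\langle p,w\rangle\le0\}.$$
This set contains the origin and at least half of the vertices.

From now on, $\mathbb P$ is the joint law of a uniform vertex $\omega$ and the output $p$. We write $\mathbb P_0$ for the law under $w=0$, and $\mathbb E_{\rm u}$ for expectation over a uniform vertex with $p$ held fixed. Set $\beta=n\varepsilon s/d$.

The next lemma combines a mixture argument in the style of Karwa and Vadhan (2018) with the sequential posterior analysis used by Steinke et al. (2023).

**Lemma 10.** Suppose $p$ is $(\varepsilon,\delta)$-DP and $\beta\le1$. There is a law $\widetilde{\mathbb P}$ within total variation $n\delta$ of $\mathbb P$, with the same marginal for $p$, under which the conditional density of $\omega$ with respect to the uniform law is
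$$R=\prod_j(1+\omega_jh_j),\qquad h_j=h_j(p,\omega_{<j}),\qquad|h_j|\le\tanh(\beta/2).$$

*Proof.* Flipping $\omega_j$ changes the law of one record by $\lambda=\tau/(2d)$ in total variation. Make this change for a single record. The two output laws can be written as $P_\pm=(1-\lambda)Q_0+\lambda Q_\pm$, where $Q_0,Q_+,Q_-$ differ only in the law of that record.

For any event, DP gives $Q_+\le e^\varepsilon\min\{Q_0,Q_-\}+\delta$. This minimum is at most both $Q_-$ and $P_-$, so
$$P_+-P_-=\lambda(Q_+-Q_-)\le\lambda(e^\varepsilon-1)P_-+\lambda\delta\le(\beta/n)P_-+\lambda\delta .$$
Repeating this for all $n$ records shows that neighboring vertices have $(\beta,\delta')$-indistinguishable outputs, with $\delta'=n\lambda\delta e^\beta\le2n\delta/d$. Averaging over $\omega_{>j}$ preserves this property.

Let $f_\pm$ be the densities of $p$ given $\omega_{<j}$ and $\omega_j=\pm1$. The posterior probability that $\omega_j=1$ is $\psi_j=f_+/(f_++f_-)$, and
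$$\mathbb E\Big[\Big(\psi_j-\frac{e^\beta}{1+e^\beta}\Big)_+\,\Big|\,\omega_{<j}\Big]=\frac{\int(f_+-e^\beta f_-)_+}{2(1+e^\beta)}\le\frac{\delta'}4 .$$
The same bound holds for $1-\psi_j$.

Define $\widetilde{\mathbb P}$ by first drawing $p$ and then drawing the signs in order, with each $\psi_j$ clipped to $[1/(1+e^\beta),\,e^\beta/(1+e^\beta)]$. Under the sequential maximal coupling with $\mathbb P$, the first disagreement occurs at step $j$ with probability at most $\delta'/2$. The total is at most $n\delta$. $\square$

**Lemma 11.** Suppose $p$ is $(\varepsilon,\delta)$-DP, and let $D=\operatorname{dist}(\omega,\mathcal K_p)$. Then $D^2\le d$ always, and with $\mathbb P$-probability at least $0.85$,
$$D^2\le C\big(1+\min\{ns^2,\ d\beta^2\}\big).$$
If (4) holds, these bounds imply $D^2\le Cd\,\Gamma/s^2$.

*Proof.* The first bound holds because $0\in\mathcal K_p$. For fixed $p$ and any law $\nu$ on the vertices, Lemma 14 and the variational formula for KL divergence give
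$$\mathbb E_\nu D^2\le16\big(\mathrm{KL}(\nu\,\|\,\mathrm{uniform})+\log2\big).$$

For the true posterior, the average divergence is the mutual information between $\omega$ and $p$. This is at most $n$ times the KL divergence of a single record from its law under $w=0$, hence at most $n\tau^2/2\le ns^2$.

If $\beta\le1$, the posterior of Lemma 10 has divergence at most $\log\mathbb E_{\rm u}R^2\le d\beta^2$. If $\beta>1$, then $D^2\le d\beta^2$ already.

Apply Markov's inequality at level $0.1$ to whichever bound is smaller. Passing from $\widetilde{\mathbb P}$ to $\mathbb P$ costs at most $n\delta\le0.05$.

Finally, under (4) both $ns^2$ and $d\beta^2$ are bounded below by a constant. The last claim then follows from $\min\{d,ns^2,d\beta^2\}\le3d\,\Gamma/s^2$. $\square$

### A.4 Proof of Theorem 7

The hypothesis implies $\mathbb P(p\ne0)\ge1/2$.

**Step 1. The statistical term.** We use the second-moment argument of Paninski (2008). Under $\mathbb P_0$, the likelihood ratio of the mixed data law has second moment
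$$\mathbb E_{\omega,\omega'}\Big(1+\frac{\tau^2\langle\omega,\omega'\rangle}{2d}\Big)^n\le\exp\Big(\frac{n^2s^4}{8d}\Big),$$
where $\omega,\omega'$ are independent uniform vertices. By (10), safety gives $\mathbb P_0(p\ne0)\le\alpha$. Cauchy–Schwarz then yields $1/4\le\alpha\exp(n^2s^4/(8d))$. Hence $s^2\ge c\sqrt{d\log(1/\alpha)}/n$.

**Step 2. The privacy term.** If $\beta>1$, then $n^2\varepsilon^2s^2/d>d\ge\log(1/\alpha)$, as required. Otherwise apply Lemma 10. Integrating out one sign at a time gives
$$\mathbb E_{\rm u}R^{-1}\le\big(1-\tanh^2(\beta/2)\big)^{-d}\le e^{d\beta^2/4}.$$
By Cauchy–Schwarz,
$$\tfrac14\le\big(\mathbb E_{\rm u}\mathbf 1_{\mathcal K_p}\big)^2\le\widetilde{\mathbb P}(\omega\in\mathcal K_p\mid p)\,e^{d\beta^2/4}.$$
Integrating over $p\ne0$ and returning to $\mathbb P$ proves (5).

Safety and $n\delta\le\alpha$ now give $d\beta^2/4\ge\log(1/(16\alpha))\ge c\log(1/\alpha)$. Together with Step 1, this proves (a).

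**Step 3. The gain.** We have $\langle p,\omega\rangle\le\|p\|D$. Maximizing (10) over $\|p\|$ gives $G\le\eta s^2D^2/(4d)$. By Lemma 11, $G\le C\Gamma$ with probability at least $0.85$. Since $G>g$ with probability at least $1/2$, we conclude that $g\le C\Gamma$. $\square$

### A.5 Proof of Theorem 8

The main step is to show that the trajectory laws under $\mathbb P$ and $\mathbb P_0$ satisfy
$$\mathrm{TV}\le C\,n^2\mu^2s^2/d^{3/2}. \tag{11}$$

**Step 1. Likelihood ratios for two records.** Fix $n-2$ records. Let $Q^j_{aa'}$ be the trajectory law when the remaining two are $(j,a)$ and $(j,a')$. We claim that for every $S\subseteq\{1,\dots,d\}$,
$$\Big\|\sum_{j\in S}\ \sum_{a,a'=\pm1}aa'\,Q^j_{aa'}\Big\|_1\le C\mu^2\sqrt{|S|}. \tag{12}$$

Add the sampling indicators of the fixed records to the output, which can only increase the left side. Take as reference measure the law in which the two remaining records have $Z=0$. Under this law, $\xi_k$ can be recovered from the enlarged output and is a standard Gaussian vector independent of the past.

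Fix $j$. At step $k$, the gradient of record $(j,a)$ is $\varsigma h_ae_j$, where $h_a$ is determined by the past and $|h_a|\le1/\varsigma\le2$. Put $\mathcal E(h)=\exp(h\xi_{kj}-h^2/2)$ and
$$N_a=\mathcal E(h_a)-1,\qquad N_{aa'}=\mathcal E(h_a+h_{a'})-\mathcal E(h_a)-\mathcal E(h_{a'})+1 .$$
Both have conditional mean zero. The first two derivatives of $\mathcal E$ are bounded in $L^2$ on $[-4,4]$. Hence the conditional $L^2$ norms of $N_a$ and $N_{aa'}$ are at most $C/\varsigma$ and $C/\varsigma^2$.

Let $\mathcal L^a$ and $\mathcal L^{aa'}$ be the likelihood-ratio martingales for inserting one record and both records. Their factors at step $k$ are
$$1+qN_a\qquad\text{and}\qquad1+qN_a+qN_{a'}+q^2N_{aa'} .$$
At every step, each martingale has second moment at most $(1+Cq^2/\varsigma^2)^K\le e^{C\mu^2}$. Each therefore stays within $C\mu$ of 1 in $L^2$.

**Step 2. Cancellation and orthogonality.** The martingale $\mathcal L^{aa'}-\mathcal L^a-\mathcal L^{a'}+1$ starts at zero. Its increment at step $k$ is
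$$qN_a\big(\mathcal L^{aa'}_{k-1}-\mathcal L^a_{k-1}\big)+qN_{a'}\big(\mathcal L^{aa'}_{k-1}-\mathcal L^{a'}_{k-1}\big)+q^2N_{aa'}\mathcal L^{aa'}_{k-1}.$$
Its final second moment is thus at most $CK(\mu^2q^2/\varsigma^2+q^4/\varsigma^4)\le C\mu^4$.

The terms $\mathcal L^a$, $\mathcal L^{a'}$ and $1$ vanish when summed against $aa'$. Hence $\Xi_j=\sum_{a,a'}aa'\,\mathcal L^{aa'}_K$ satisfies $\|\Xi_j\|_2\le C\mu^2$.

For $j\ne j'$, the step factors involve different coordinates of $\xi_k$. Given the past, they are independent with mean one. The product of a likelihood ratio for $j$ and one for $j'$ therefore has mean one, so $\mathbb E\,\Xi_j\Xi_{j'}=0$. It follows that $\|\sum_{j\in S}\Xi_j\|_2\le C\mu^2\sqrt{|S|}$, which proves (12).

**Step 3. Interpolation.** Fix an event for the trajectory. For $y\in[-\tau,\tau]^d$, let $f(y)$ be its probability when record $(j,a)$ has probability $(1+ay_j)/(4d)$. Then $f$ is a polynomial. Since the trajectory law is symmetric in the records, differentiating twice and applying (12) gives
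$$\Big|\sum_{j\in S}\partial_j^2f(y)\Big|\le\frac{n(n-1)}{16d^2}\,C\mu^2\sqrt{|S|}.$$

Run $d$ independent Brownian motions from zero, stopping each when it reaches $\pm\tau$. The final point has the law of $\tau\omega$. Let $S_u$ be the set of coordinates still moving at time $u$. Itô's formula gives
$$|\mathbb Ef(\tau\omega)-f(0)|\le\frac{Cn^2\mu^2}{d^2}\int_0^\infty\mathbb E\sqrt{|S_u|}\,du .$$
The exit time of $[-1,1]$ has an exponential tail, so by scaling $\mathbb E|S_u|\le Cde^{-cu/\tau^2}$. By Jensen's inequality the integral is at most $C\tau^2\sqrt d$. This proves (11).

**Step 4. Conclusion.** If $n<cd^{3/4}/(s\mu)$ with $c$ small, then (11) is at most $0.1$. Safety requires $\mathbb P_0(p\ne0)\le0.05$, while improvement requires $\mathbb P(p\ne0)\ge1/2$. These are incompatible.

For the second statement, Lemma 11 shows that $G>g$ and $D^2\le Cd\,\Gamma/s^2$ hold together with $\mathbb P$-probability at least $0.35$. By (10), $G\le\sqrt2\,s\|p\|D/d$, so on this event $\|p\|^2\ge cg^2d/\Gamma$. The last inequality involves only the output, and so it has $\mathbb P_0$-probability at least $0.25$. When it holds, (10) at $w=0$ gives $G\le-cg^2/\Gamma$. $\square$

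### A.6 Proof of Theorem 9

Condition on $\omega$ and on a candidate $p\ne0$. Let $w$ be the point of $\mathcal K_p$ nearest to $\omega$. The candidate has negative gain on instance $w$, so the test accepts it there with probability at most $\alpha$.

Two Bernoulli laws whose logits differ by $h$ have KL divergence at most $h^2/8$. The hold-out samples under $\omega$ and $w$ therefore have divergence at most
$$\frac n{2d}\cdot\frac{2s^2D^2}8=\frac{ns^2D^2}{8d}.$$
By Pinsker's inequality, the test accepts under $\omega$ with probability at most $\alpha+\sqrt{ns^2D^2/(16d)}$.

Improvement requires accepting a nonzero candidate. Lemma 11 thus gives
$$\frac12\le0.15+\alpha+C\sqrt{\frac{ns^2(1+d\beta^2)}d}.$$
Hence $ns^2/d+n^3\varepsilon^2s^4/d^2\ge c$. One of the two terms is at least $c/2$, which is the stated bound. $\square$

## B Supporting Lemmas

**Lemma 12 (Kantorovich inequality).** If $H$ is positive definite with condition number at most $k$, then for every $y$,
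$$\langle y,Hy\rangle\ge\frac{2\sqrt k}{1+k}\,\|y\|\,\|Hy\| .$$

**Lemma 13 (Giné et al., 2000; Houdré and Reynaud-Bouret, 2003).** Let $X_1,\dots,X_n$ be i.i.d., and let $h$ be a bounded symmetric kernel with $\mathbb Eh(x,X_1)=0$ for all $x$. There is a universal constant $C$ such that, for every $y\ge1$, with probability at least $1-Ce^{-y}$,
$$\Big|\sum_{i\ne j}h(X_i,X_j)\Big|\le C\Big(n\|h\|_2\,y+\sqrt n\,\sup_x\|h(x,\cdot)\|_2\,y^{3/2}+\|h\|_\infty\,y^2\Big).$$
This is the published inequality with the operator norm of $h$ bounded by its $L^2$ norm.

**Lemma 14 (Talagrand, 1995).** If $\mathcal K\subseteq\mathbb R^d$ is nonempty and convex, and $\omega$ is uniform on $\{\pm1\}^d$, then
$$\mathbb P(\omega\in\mathcal K)\;\mathbb E\exp\big(\operatorname{dist}(\omega,\mathcal K)^2/16\big)\le1 .$$
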